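\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Stationary Points of Deep Unfolding-based Weighted Averaging for Federated Learning\\ with Contractive Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep unfolding treats the $T$ rounds of federated learning as the layers of a network and trains the aggregation weights of the $K$ clients in every round by backpropagation. The training problem is nonconvex, so one can expect only a stationary point. This paper determines how bad such a point can be. We assume that the local updates are smooth and contractive, as for local SGD on strongly convex losses, that an unknown mixture of them follows the gradient of the target loss, and that the weights are trained on the expected target loss of the last round. Every stationary point then yields a model whose root-mean-square gradient norm is at most $(\pi+o(1))\delta\zeta/(\mu\log(1/h))$, plus a term exponentially small in $hT$. Here $h\to0$ is the step size per round, $\mu$ is the contraction rate, and $\zeta$ and $\delta$ measure first- and second-order heterogeneity. The bound is uniform in $K$ and in the model dimension. Neither its order nor the constant $\pi$ can be improved, as we show by constructing strict local minima with about $1/h$ quadratic clients. An entropy penalty of size $h^2$ removes these minima: every stationary point then has mean-square gradient norm $\mathcal{O}(h\log K)$, plus an exponentially small term. If the target also satisfies the Polyak--\L{}ojasiewicz inequality, a training algorithm based on backpropagation reaches excess loss $\mathcal{O}(\log K\log^2T/T)$ from any initial weights, using a number of runs polynomial in $T$.
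\end{abstract}

\begin{IEEEkeywords}
Federated learning, deep unfolding, aggregation weights, optimization landscape
\end{IEEEkeywords}

\section{Introduction}
In federated learning \cite{McMahan}, clients update a shared model on their own data, and a server combines the results by weighted averaging. The appropriate weights depend on the heterogeneity of the environment. Clients differ in their data, in the number of local steps they can afford, and in how often their messages arrive. Weights that ignore these differences can lead the system to minimize the wrong objective \cite{FedNova}.

Nakai-Kasai and Wadayama \cite{DUW} proposed learning the weights from the environment by deep unfolding \cite{Gregor}. They unfold $T$ rounds into a network with one parameter for each client and round, and train it by backpropagation. Their convergence theorem requires the learned weights to vary little over the rounds, and it concerns a surrogate objective defined by those weights. It therefore leaves open the question on which the method rests: \emph{does training the unfolded network produce weights that are good for the target loss?}

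The training loss is nonconvex in the weights. Even for quadratic clients it is a polynomial of degree up to $2T$. A common way to exclude bad stationary points is to show that the parameters can move the output in every direction. That argument is unavailable here, because the $KT$ weights may be far fewer than the model parameters and may lie on the boundary of the simplex.

In this paper, we answer the question under three conditions. The local updates are smooth and contractive, some unknown mixture of them follows the gradient of the target loss, and training uses the expected target loss of the last round. The first two conditions cover local stochastic gradient descent (SGD) on smooth strongly convex losses, with non-IID data, unequal numbers of local steps, and random communication failures, when the target is a mixture of the client losses. One instance is the training of a regularized linear layer on a frozen pretrained model. The third condition differs from \cite{DUW}, where the losses of all rounds are summed.

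Our argument uses a symmetry that is specific to unfolded networks: all layers have the same form. Deleting the first layers and appending good layers at the end improves the output. For a small step size $h$, this shift is almost a first-order perturbation, so a stationary point cannot have much to gain from it. The obstruction is that the updates of different clients do not commute. We show that, after averaging over shifts of all scales, this obstruction is a discrete Hilbert transform.

This leads to the following picture. Up to a term exponentially small in $hT$, every stationary point has gradient norm $\mathcal{O}(1/\log(1/h))$, regardless of the number of clients and the dimension (Theorem~\ref{th:upper}). The bound is sharp over this class, including its leading constant (Theorem~\ref{th:lower}). Thus spurious local minima become harmless as $h\to0$, but guaranteeing accuracy $\varepsilon$ for all of them requires a step size exponentially small in $1/\varepsilon$. For a fixed number of clients we obtain a polynomial bound whose exponent deteriorates with $K$ (Theorem~\ref{th:few}). A small entropy penalty gives mean-square gradient norm $\mathcal{O}(h\log K)$ at every stationary point (Theorem~\ref{th:entropy}). Under the Polyak--\L{}ojasiewicz inequality, it also gives global convergence of training to a comparable accuracy (Theorem~\ref{th:train}). None of these results assumes anything about the variation of the learned weights.

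\section{Related Work}
The closest work is \cite{DUW}, whose network we analyze. Its theorem allows nonconvex client losses but does not use the training procedure. Our theorems require contraction and derive the quality of the weights from stationarity alone. Related learned aggregation methods appear in \cite{Nanayakkara,FedLAW}. Hadou et al. \cite{SURF} prove convergence of an unrolled federated optimizer that is trained under explicit descent constraints. Weights for individual samples have been learned by meta-learning \cite{Ren} and by optimal control \cite{Gu}.

Guarantees for the training of unfolded algorithms are known in other regimes. Shah et al. \cite{Shah} treat overparameterized unfolded ISTA and ADMM networks. Wang et al. \cite{WangGe} analyze the tuning of a single step size for quadratic problems. Chen and Hazan \cite{ChenHazan} avoid nonconvexity by a convex relaxation. In control theory, Westenbroek et al. \cite{Westenbroek} show that stationary points of a planning problem are stabilizing under several conditions, one of which is that the input can cancel the drift of the linearized system. We need neither overparameterization nor such a matching condition. To our knowledge, no earlier work gives a sharp bound over all stationary points of an unfolded aggregation network.

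Several of our tools are classical. In continuous time, the shift symmetry is the conservation of the Hamiltonian in the maximum principle \cite{Pontryagin}. In discrete time, the stationarity conditions resemble fictitious play in a symmetric zero-sum game, which can converge slowly \cite{DP,ALW}. The proof of Theorem~\ref{th:few} adapts the induction of Robinson and Shapiro \cite{Robinson,Shapiro}, and the entropy penalty is the analogue of smoothed fictitious play \cite{FL}. The training algorithm is a generalized conditional gradient method \cite{Mine}.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced operator norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms. The $i$th derivative is $D^i$. The probability simplex in $\mathbb{R}^K$ is $\Delta$, where $K\ge2$. Logarithms are natural. Unless stated otherwise, the positive constants $C,c,C_i,c_i$ and those in $\mathcal{O}(\cdot)$ depend only on the parameters $B$ and $\mu$ below. In particular, they do not depend on $K$, $T$, $h$, or the dimension $d$.

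\subsection{Federated Learning}
Let $\xi_0,\xi_1,\ldots$ be IID, where $\xi_t$ contains the minibatches and communication events of all clients in round $t$. Given the model $w\in\mathbb{R}^d$, client $k$ contributes
\[
\Phi_k(w;\xi_t)=w-h\hat v_k(w;\xi_t),
\]
where $h\in(0,1]$ is the effective step size of a round. For weights $\Theta=(\theta_0,\ldots,\theta_{T-1})\in\Delta^T$ and a fixed initial model $w_0$, the server computes
\begin{equation}
w_{t+1}=\Psi_t(w_t),\qquad \Psi_t=\sum_{k=1}^K\theta_{t,k}\Phi_k(\cdot\,;\xi_t).
\label{eq:fl}
\end{equation}
Let $v_k(w)=\E[\hat v_k(w;\xi)]$, and let $f$ be the target loss.

\begin{ass}[Smoothness]\label{a:smooth}
A closed ball $\mathcal{W}$ contains $w_0$ and is mapped into itself by every $\Phi_k(\cdot\,;\xi)$. On $\mathcal{W}$, the maps $f$ and $\hat v_k(\cdot\,;\xi)$ are of class $C^3$, and their derivatives of orders $0$ to $3$ are bounded by $B$.
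\end{ass}
\begin{ass}[Contraction]\label{a:contr}
On $\mathcal{W}$, we have $\|D\Phi_k(w;\xi)\|\le q_k(\xi)\le1$ and $\E[q_k(\xi)^2]\le q^2$, where $q=1-\mu h\ge1/2$ and $\mu>0$.
\end{ass}
\begin{ass}[Coverage of the target]\label{a:cover}
There is $p\in\Delta$ such that $\bar v=\sum_kp_kv_k$ satisfies $\|\bar v-\nabla f\|\le Bh$ on $\mathcal{W}$.
\end{ass}

The vector $p$ is used only in the analysis. We measure heterogeneity by
\[
\zeta=\max_k\sup_{\mathcal{W}}\|v_k-\bar v\|,\qquad \delta=\max_k\sup_{\mathcal{W}}\|Dv_k-D\bar v\|.
\]
Both are at most $2B$, and neither is assumed to be small.

\subsection{Example: FedAvg in Heterogeneous Environments}
\label{sec:example}
Suppose that the sample losses are uniformly strongly convex and smooth, and are of class $C^4$ with uniform bounds on bounded sets. Client $k$ takes $\tau_k$ SGD steps of size $\eta$ on its loss $f_k$. Its result arrives with probability $P_k>0$, independently of the minibatches. Otherwise, the server uses the current model in its place. Let $f=\sum_k\omega_kf_k$ for some $\omega\in\Delta$.

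For small $\eta$, each SGD step is a contraction that preserves a fixed large ball, and $hv_k=\eta P_k\tau_k\nabla f_k+\mathcal{O}(\eta^2\tau_k^2)$. Hence Assumptions~\ref{a:smooth}--\ref{a:cover} hold with
\[
h=\eta\Big(\sum_k\frac{\omega_k}{P_k\tau_k}\Big)^{-1},\qquad p_k=\frac{h\,\omega_k}{\eta P_k\tau_k}.
\]
The parameters $B$ and $\mu$ depend on the bounds for the losses on the ball and on $\max_k\tau_k/\min_k(P_k\tau_k)$, but not on $\eta$. The server need not know $\omega_k$, $\tau_k$, or $P_k$. If each client holds a single sample, \eqref{eq:fl} also describes learned sample weighting.

\subsection{Deep Unfolding}
The training loss and our measure of the quality of the final model are
\[
J(\Theta)=\E[f(w_T)],\qquad \Lambda(\Theta)=\big(\E\|\nabla f(w_T)\|^2\big)^{1/2}.
\]
Backpropagation through one run of \eqref{eq:fl} returns the scores
\begin{equation}
\hat g_{t,k}=\nabla f(w_T)^\tr D\Psi_{T-1}(w_{T-1})\cdots D\Psi_{t+1}(w_{t+1})\,\hat v_k(w_t;\xi_t).
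\label{eq:score}
\end{equation}
Put $g_t=\E[\hat g_t]\in\mathbb{R}^K$. The derivative of $J$ at $\Theta$ in the direction $\Theta'-\Theta$ is $-h\sum_tg_t^\tr(\theta_t'-\theta_t)$.

For $\gamma\ge0$, we also consider the penalized loss
\[
J_\gamma=J+\gamma R,\qquad R(\Theta)=\sum_{t=0}^{T-1}\sum_{k=1}^K\theta_{t,k}\log(K\theta_{t,k})\in[0,T\log K].
\]
Stationarity is measured by the usual conditional gradient gap,
\begin{equation}
G_\gamma(\Theta)=\max_{\Theta'\in\Delta^T}\Gamma_\gamma(\Theta'),\qquad
\Gamma_\gamma(\Theta')=h\sum_{t=0}^{T-1}g_t^\tr(\theta_t'-\theta_t)+\gamma R(\Theta)-\gamma R(\Theta').
\label{eq:gap}
\end{equation}
The gap is nonnegative. We call $\Theta$ \emph{stationary} for $J_\gamma$ if it is zero. Since $R$ is convex, every local minimizer of $J_\gamma$ on $\Delta^T$ is stationary.

\section{Stationary Points of Deep Unfolding-based Weighted Averaging}
This section states the results. All proofs are given in the Appendix.

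\subsection{Guarantee for Every Stationary Point}
\begin{theorem}\label{th:upper}
Under Assumptions~\ref{a:smooth}--\ref{a:cover}, let $\Theta\in\Delta^T$ and $L=\log\frac{1}{h+G_0(\Theta)}$. If $L\ge2$, then
\begin{equation}
\Lambda(\Theta)\le\frac{\pi\delta\zeta}{\mu L}+C\Big(\frac{\log L}{L^2}+e^{-\mu hT/2}\Big).
\label{eq:upper}
\end{equation}
In particular, \eqref{eq:upper} holds with $L=\log(1/h)$ at every stationary point of $J$ when $h\le e^{-2}$.
\end{theorem}

The theorem applies to any training method that makes the gap small, from any initialization. If $h\to0$ and $hT\to\infty$ with $B$ and $\mu$ fixed, then $\Lambda$ tends to zero uniformly over all stationary points. This remains true when the weights jump between vertices of the simplex in every round.

\subsection{Spurious Local Minima}
The logarithm in \eqref{eq:upper} reflects the actual landscape.

\begin{theorem}\label{th:lower}
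Let $0<\varepsilon\le1/8$. For all sufficiently small $h$ and every $T\ge1$, there are $K=\lceil1/h\rceil$ quadratic losses $f_k$ in dimension $d\le K$ and an initial model with the following properties.
\begin{enumerate}
\item All Hessians have eigenvalues in $[1-2\varepsilon,1+2\varepsilon]$. With $\hat v_k=\nabla f_k$ and $f=\frac1K\sum_kf_k$, Assumptions~\ref{a:smooth}--\ref{a:cover} hold for $B=4$, $\mu=1-2\varepsilon$, and uniform $p$.
\item The loss $J$ has a strict local minimizer $\Theta$ with
\[
\Lambda(\Theta)\ge(1-6\varepsilon)\frac{\pi\delta\zeta}{\mu\log(1/h)},
\]
where $\delta\to\varepsilon$ and $\zeta\ge1-o(1)$ as $h\to0$.
\end{enumerate}
\end{theorem}

Since $T$ is arbitrary, $\pi$ is the smallest constant for which \eqref{eq:upper} holds. The example has no noise, no client drift, and a condition number close to one. Equal weights would give $\Lambda\le Be^{-\mu hT}$, so the error is caused by the training problem alone. The local minimizer is a round-robin schedule over a subset of the clients. The theorem is a worst-case statement and does not say how often training reaches such a point.

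Examples of this strength require the number of clients to grow.

\begin{theorem}\label{th:few}
Under Assumptions~\ref{a:smooth}--\ref{a:cover}, every stationary point of $J$ satisfies
\[
\Lambda(\Theta)^2\le C\big(Kh^{1/(K+1)}+e^{-\mu hT}\big).
\]
\end{theorem}

\subsection{Entropy Penalty}
A penalty that vanishes with the step size replaces both slow rates by a fast one.

\begin{theorem}\label{th:entropy}
Under Assumptions~\ref{a:smooth}--\ref{a:cover}, there is $c_1$ such that, for $\gamma\ge c_1h^2$ and every $\Theta\in\Delta^T$,
\begin{equation}
\Lambda(\Theta)^2\le\frac{4G_\gamma(\Theta)+2\gamma\log K}{h}+C\big(h+e^{-2\mu hT}\big).
\label{eq:entropy}
\end{equation}
For $\gamma=c_1h^2$, every stationary point of $J_\gamma$ therefore satisfies $\Lambda(\Theta)^2\le C(h\log K+e^{-2\mu hT})$.
\end{theorem}

For comparison, a server that knows $p$ and uses it in every round has the guarantee $\Lambda^2\le C(h+e^{-2\mu hT})$, by Lemma~\ref{le:one} in the Appendix. Every stationary point of the penalized loss matches this guarantee up to a factor $\mathcal{O}(\log K)$.

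\subsection{Convergence Analysis of Training}
Inequality \eqref{eq:entropy} holds on all of $\Delta^T$, so it also controls the progress of training. We apply it to Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Training of Entropy-Penalized Aggregation Weights}
\label{alg}
\begin{algorithmic}[1]
\STATE Choose any $\Theta\in\Delta^T$
\FOR{$m=0,\ldots,M-1$}
\STATE Perform $n$ independent runs of \eqref{eq:fl} with the weights $\Theta$
\STATE Backpropagate, and let $\bar g_{t,k}$ be the average of the $n$ scores \eqref{eq:score}
\STATE Set $\tilde\theta_{t,k}=\exp(h\bar g_{t,k}/\gamma)/\sum_l\exp(h\bar g_{t,l}/\gamma)$ for all $t,k$
\STATE Set $\Theta\leftarrow(1-\alpha)\Theta+\alpha\tilde\Theta$
\ENDFOR
\RETURN $\Theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:train}
In addition to Assumptions~\ref{a:smooth}--\ref{a:cover}, suppose that $\|\nabla f\|^2\ge2\mu(f-f^*)$ on $\mathcal{W}$, where $f^*=\min_{\mathcal{W}}f$. There is $c_2$ such that Algorithm~\ref{alg} with $\gamma=c_1h^2$, $\alpha=c_2h$, and $n=\lceil h^{-3}\rceil$ returns weights satisfying
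\[
\E[J(\Theta)]-f^*\le C\big(e^{-ch^2M}+(h+h^2T)\log K+e^{-2\mu hT}\big).
\]
If the updates are deterministic, $n=1$ suffices. For $h=\log T/(\mu T)$ and $M=T^2$, the bound is $\mathcal{O}(\log K\log^2T/T)$.
\end{theorem}

The additional inequality follows from strong convexity of $f$, after decreasing $\mu$ if necessary. In the setting of Section~\ref{sec:example}, the trained weights thus attain the usual $1/T$ rate of strongly convex SGD for the target loss, up to logarithms.

\section{Conclusion}
This paper analyzed the training of aggregation weights by deep unfolding, for smooth contractive updates that cover the target and for the loss of the last round. The worst stationary point has gradient norm of order $1/\log(1/h)$, with sharp coefficient $\pi\delta\zeta/\mu$. An entropy penalty of size $h^2$ improves the bound to $\mathcal{O}(\sqrt{h\log K})$ and yields a global training guarantee for Polyak--\L{}ojasiewicz targets. The proofs rely on the repetition of one layer form, and they do not require the weights to control every direction of the model.

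The analysis does not cover the summed loss of \cite{DUW} or noncontractive updates. We have not determined the sharp exponent for fixed $K$. The number of runs in Theorem~\ref{th:train} is polynomial but large, and reducing it is an important practical question.

\section*{Appendix}
\subsection*{A. Basic Estimates}
Fix $\Theta$, and write $\Lambda=\Lambda(\Theta)\le B$ and $\rho_t=q^{T-t}$. We repeatedly use
\[
h\sum_{t<T}\rho_t\le\frac1\mu,\qquad q^T\le e^{-\mu hT},\qquad \frac{\rho_s}{\rho_r}=1+\mathcal{O}(h|s-r|)\quad\text{if }h|s-r|\le1.
\]
Extend the weights by $\theta_t=p$ for $t\ge T$. Put
\[
\hat V_t=\sum_k\theta_{t,k}\hat v_k(\cdot\,;\xi_t),\qquad V_t=\sum_k\theta_{t,k}v_k,\qquad u_t=V_t-\bar v.
\]
Define $U_T=f$, $U_t(w)=\E[U_{t+1}(\Psi_t(w))]$, and $\lambda_t=\nabla U_t(w_t)$. Bounded derivatives allow differentiation under the expectation, so
\begin{equation}
\lambda_t=\E[D\Psi_t(w_t)^\tr\lambda_{t+1}\mid w_t],\qquad g_{t,k}=\E[\lambda_{t+1}^\tr\hat v_k(w_t;\xi_t)].
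\label{eq:adj}
\end{equation}

\begin{lemma}\label{le:value}
On $\mathcal{W}$, we have $\|D^iU_t\|\le C\rho_t$ for $i=1,2,3$ and $\|D^iU_{t+1}-D^iU_t\|\le Ch\rho_t$ for $i=1,2$. Moreover, $\E\|\lambda_t\|^2\le\rho_t^2\Lambda^2$, and every sample path satisfies
\begin{equation}
\|\lambda_t\|\le C\rho_t,\qquad\|\lambda_{t+1}-\lambda_t\|\le Ch\rho_t,\qquad\|w_{t+1}-w_t\|\le Bh.
\label{eq:slow}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\|D\Psi_t\|\le\hat q:=\sum_k\theta_{t,k}q_k(\xi_t)\le1$. By convexity, $\E\hat q\le q$ and $\E\hat q^3\le\E\hat q^2\le q^2$. The derivatives of $\Psi_t-\mathrm{id}$ of orders $0$ to $3$ are bounded by $Bh$. For $m_i(t)=\sup\|D^iU_t\|/\rho_t$, the chain rule gives
\begin{align*}
m_1(t)&\le m_1(t+1),\\
m_2(t)&\le q\,m_2(t+1)+2Bh\,m_1(t+1),\\
m_3(t)&\le q\,m_3(t+1)+2Bh\,\big(3m_2(t+1)+m_1(t+1)\big).
\end{align*}
Since $m_i(T)\le B$ and $1-q=\mu h$, all three sequences are bounded by $C$. Composition with $\Psi_t$ then changes the first two derivatives of $U_{t+1}$ by $\mathcal{O}(h\rho_t)$. This proves the second claim and \eqref{eq:slow}. Finally, the conditional Cauchy--Schwarz inequality in \eqref{eq:adj} gives $\E\|\lambda_t\|^2\le q^2\E\|\lambda_{t+1}\|^2$.
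\end{IEEEproof}

For deterministic vector fields $X$ and $Y$, define
\[
\la X\ra_t=\E[\lambda_t^\tr X(w_t)],\qquad[Y,X]=(DY)X-(DX)Y.
\]
Assumption~\ref{a:cover} gives
\begin{equation}
\la\bar v\ra_T=\Lambda^2+\mathcal{O}(h).
\label{eq:end}
\end{equation}

\begin{lemma}\label{le:bracket}
Let $t<T$. If $X$ and its first two derivatives are bounded by $2B$, then
\begin{equation}
\la X\ra_{t+1}-\la X\ra_t=h\la[V_t,X]\ra_t+\mathcal{O}(h^2\rho_t).
\label{eq:bracket}
\end{equation}
Furthermore, there are symmetric $K\times K$ matrices $N_0,\ldots,N_{T-1}$ such that, entrywise, $N_t=\mathcal{O}(\rho_t)$ and $N_{t+1}-N_t=\mathcal{O}(h\rho_t)$, and
\begin{equation}
g_{t,k}=\la v_k\ra_t-h(N_t\theta_t)_k+\mathcal{O}(h\rho_t\Lambda+h^2\rho_t).
\label{eq:g}
\end{equation}
In particular, $g_{t,k}=\la v_k\ra_t+\mathcal{O}(h\rho_t)$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:adj}, the left side of \eqref{eq:bracket} equals
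\[
\E\big[\lambda_{t+1}^\tr\big(X(w_{t+1})-D\Psi_t(w_t)X(w_t)\big)\big].
\]
By Taylor's theorem, the vector in parentheses is $h[\hat V_t,X](w_t)+\mathcal{O}(h^2)$. Replace $\lambda_{t+1}$ by $\lambda_t$ using \eqref{eq:slow}, and average over $\xi_t$. This proves \eqref{eq:bracket}.

Next, let $n_k=\hat v_k(w_t;\xi_t)-v_k(w_t)$, which has mean zero given $w_t$. Equation \eqref{eq:adj} and Lemma~\ref{le:value} give
\[
\E[\lambda_{t+1}^\tr v_k(w_t)]=\la v_k\ra_t+\mathcal{O}(h\rho_t\Lambda).
\]
We also have
\[
\lambda_{t+1}=\nabla U_{t+1}(w_t)-hD^2U_{t+1}(w_t)\Big(V_t(w_t)+\sum_l\theta_{t,l}n_l\Big)+\mathcal{O}(h^2\rho_t).
\]
Multiplying by $n_k$ and taking expectations proves \eqref{eq:g} with $(N_t)_{kl}=\E[n_k^\tr D^2U_{t+1}(w_t)n_l]$. To compare $N_t$ with $N_{t+1}$, evaluate the noise in both with one copy of $\xi$ that is independent of the trajectory. The stated bounds then follow from Lemma~\ref{le:value}.
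\end{IEEEproof}

For $j\ge1$, let $\Theta^{[j]}=(\theta_j,\ldots,\theta_{T+j-1})\in\Delta^T$ be the shifted weights, and put
\begin{equation}
S_j=\frac1j\sum_{t<T}g_t^\tr(\theta_{t+j}-\theta_t)=\frac{\Gamma_0(\Theta^{[j]})}{jh}\le\frac{G_0(\Theta)}{jh}.
\label{eq:S}
\end{equation}

\subsection*{B. Proof of Theorem~\ref{th:upper}}
For $0\le t<T$, define the random vectors
\[
a_t=\rho_t^{1/2}u_t(w_t),\qquad b_t=\rho_t^{-1/2}Du_t(w_t)^\tr\lambda_t,
\]
and set them to zero for all other integers $t$. By Lemma~\ref{le:value},
\begin{equation}
h\sum_t\E\|a_t\|^2\le\frac{\zeta^2}{\mu},\qquad h\sum_t\E\|b_t\|^2\le\frac{\delta^2\Lambda^2}{\mu}.
\label{eq:ab}
\end{equation}
Let $\Omega_i=h\sum_s\E[b_{s-i}^\tr a_s-b_s^\tr a_{s-i}]$.

\begin{lemma}[Shift identity]\label{le:shift}
For $1\le j\le\min\{T,1/h\}$,
\[
S_j=\Lambda^2-\frac1j\sum_{i=1}^j\Omega_i+\mathcal{O}\Big(jh+\frac1j+q^T\Big).
\]
\end{lemma}
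\begin{IEEEproof}
Lemma~\ref{le:bracket} gives $S_j=\frac1j\sum_{t<T}\la u_{t+j}-u_t\ra_t+\mathcal{O}(1/j)$. We have $u_s=0$ for $s\ge T$ and $\rho_t=\mathcal{O}(q^T)$ for $t\le j$. Reindexing therefore yields
\begin{equation}
S_j=-\frac1j\sum_{s=j}^{T-1}\big(\la u_s\ra_s-\la u_s\ra_{s-j}\big)+\mathcal{O}(1/j+q^T).
\label{eq:reindex}
\end{equation}
For $s-j\le r<s$, the bounds \eqref{eq:slow} and $\rho_s/\rho_r=1+\mathcal{O}(jh)$ give
\begin{align*}
\la[\bar v,u_s]\ra_r&=\la[\bar v,u_s]\ra_s+\mathcal{O}(jh\rho_s),\\
\la[u_r,u_s]\ra_r&=\E[b_r^\tr a_s-b_s^\tr a_r]+\mathcal{O}(jh\rho_s).
\end{align*}
Sum \eqref{eq:bracket} over these $r$ with $X=u_s$. Since $V_r=\bar v+u_r$ and $[\bar v,u_s]=-[V_s,\bar v]$, we obtain
\[
\la u_s\ra_s-\la u_s\ra_{s-j}=-jh\la[V_s,\bar v]\ra_s+h\sum_{i=1}^j\E[b_{s-i}^\tr a_s-b_s^\tr a_{s-i}]+\mathcal{O}(j^2h^2\rho_s).
\]
Insert this into \eqref{eq:reindex}. The remainders contribute $\mathcal{O}(jh)$. By \eqref{eq:bracket} with $X=\bar v$ and by \eqref{eq:end}, the first terms contribute
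\[
h\sum_{s=j}^{T-1}\la[V_s,\bar v]\ra_s=\la\bar v\ra_T-\la\bar v\ra_j+\mathcal{O}(h)=\Lambda^2+\mathcal{O}(h+q^T).
\]
The second terms contribute $-\frac1j\sum_{i\le j}\Omega_i$, except that the indices $s<j$ are missing. These account for $\mathcal{O}(jhq^T)=\mathcal{O}(q^T)$.
\end{IEEEproof}

We now average over the shifts. Since $\Lambda\le B$, we may assume that $hT\ge1$ and that $L$ exceeds an absolute constant. Put
\[
j_0=\lceil e^{-L}L^4/h\rceil,\qquad j_1=\lfloor L^{-4}/h\rfloor,\qquad H=\sum_{j=j_0}^{j_1-1}\frac1{j+1}=L-8\log L+\mathcal{O}(1).
\]
Recall that $e^{-L}=h+G_0(\Theta)$. For $j_0\le j<j_1$, each of $jh$, $1/j$, and $G_0(\Theta)/(jh)$ is thus at most $L^{-4}$. Average Lemma~\ref{le:shift} over these $j$ with the weights $1/(H(j+1))$, and use \eqref{eq:S}:
\begin{equation}
\Lambda^2\le\frac1H\sum_{i\ge1}\kappa_i\Omega_i+C(L^{-4}+q^T),\qquad
\kappa_i=\Big(\frac1i-\frac1{j_1}\Big)_+-\Big(\frac1i-\frac1{j_0}\Big)_+.
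\label{eq:avg}
\end{equation}
Extend $\kappa$ to an odd sequence on $\mathbb{Z}$. Then $\sum_{i\ge1}\kappa_i\Omega_i=h\,\E\sum_{s,r}\kappa_{s-r}b_r^\tr a_s$. The Fourier transform of $\kappa$ has modulus $2|F_{j_1}(x)-F_{j_0}(x)|$, where
\[
F_n(x)=\sum_{i=1}^n\Big(1-\frac in\Big)\frac{\sin ix}{i}.
\]
This is a Fej\'er mean of the function $(\pi-x)/2$ on $(0,2\pi)$. We use two classical facts \cite{Zygmund}. The Fej\'er kernel is nonnegative with mean one, so $|F_n|\le\pi/2$. The Fej\'er--Jackson inequality states that all partial sums of $\sum_i\sin(ix)/i$ are nonnegative on $[0,\pi]$, so $F_n\ge0$ there. As $F_n$ is odd, the Fourier transform of $\kappa$ is bounded by $\pi$.

Parseval's identity, the Cauchy--Schwarz inequality, and \eqref{eq:ab} now give
\[
\sum_{i\ge1}\kappa_i\Omega_i\le\pi h\Big(\sum_t\E\|a_t\|^2\Big)^{1/2}\Big(\sum_t\E\|b_t\|^2\Big)^{1/2}\le\frac{\pi\delta\zeta}{\mu}\Lambda.
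\]
Solving \eqref{eq:avg} for $\Lambda$ yields $\Lambda\le\pi\delta\zeta/(\mu H)+C(L^{-2}+q^{T/2})$. Since $1/H=1/L+\mathcal{O}(L^{-2}\log L)$, this proves \eqref{eq:upper}. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem~\ref{th:lower}}
Symbols introduced in this subsection are local to it. Asymptotic notation refers to $h\to0$ with $\varepsilon$ fixed, uniformly in $T$ and in all indices. Put
\[
L=\log(1/h),\qquad n=2\Big\lfloor\frac1{2h\sqrt L}\Big\rfloor,\qquad\beta=\frac{nh}{8(1-h)}.
\]
Then $nh\sim L^{-1/2}$ and $\nu:=n/K\to0$.

\emph{Step 1: a correlation function.} Let $r$ be the $n$-periodic function on $\mathbb{Z}$ with
\[
r(j)=(1-\beta)\cos(2\pi j/n)+\beta(1-4|j|/n),\qquad|j|\le n/2.
\]
It is even, and for $|j|\le n/2$ it satisfies
\begin{equation}
|r(j)|\le r(0)=1,\qquad 1-r(j)\ge\frac{h|j|}{2(1-h)}.
\label{eq:r}
\end{equation}
The triangular part has mean zero, and its second difference is supported on $j\equiv0$ and $j\equiv n/2$. With $z_l=e^{2\pi\mathrm{i}l/n}$, this gives $r(j)=\sum_{l=1}^{n-1}\hat r_lz_l^j$, where
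\[
\hat r_l=\frac{1-\beta}2\,\mathbf{1}[l\in\{1,n-1\}]+\frac{4\beta}{n^2\sin^2(\pi l/n)}\,\mathbf{1}[l\text{ odd}]\ge0.
\]
Let $d_l=|z_l-1|/h\ge4/(nh)$, and define
\[
W=\sum_l\hat r_ld_l=\mathcal{O}(\sqrt L)+\frac1{(1-h)n}\sum_{l\text{ odd}}\frac1{\sin(\pi l/n)},\qquad E=\frac{\varepsilon}{(1-h)W}.
\]
The last sum is $(n/\pi)\log n+\mathcal{O}(n)$. Hence $W\sim L/\pi$ and $E\sim\pi\varepsilon/L$.

\emph{Step 2: the clients.} We work in the real Euclidean space $\mathbb{R}e\oplus\mathbb{C}^{n-1}$ of dimension $2n-1$, where $e$ is a unit vector. The real inner product is denoted by a dot. Define $n$-periodic sequences in $\mathbb{C}^{n-1}$ by
\[
x_{t,l}=\sqrt{\frac{\hat r_l}{Wd_l}}\,z_l^t,\qquad a_t=\frac{x_t-x_{t+1}}h,\qquad b_{t,l}=\varepsilon d_lx_{t,l},\qquad y_{t,l}=\frac{h\,b_{t,l}}{(1-h)(z_l-1)}.
\]
Each sequence sums to zero over a period, and inner products depend only on differences of time indices. Direct substitution gives
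\[
\|a_t\|=1,\qquad\|b_t\|=\varepsilon,\qquad\|x_t\|^2\le\frac{nh}{4W}=o(E),\qquad\|y_t\|=\frac{\varepsilon\|x_t\|}{1-h},
\]
and
\begin{equation}
(1-h)(y_{t+1}-y_t)=hb_t,\qquad b_s\cdot x_t=(1-h)E\,r(s-t),\qquad y_{t+1}\cdot a_s=E\,r(s-t).
\label{eq:ip}
\end{equation}
The last identity uses $y_{t+1}\cdot a_s=(y_{t+1}-y_t)\cdot x_s/h$.

Let $\alpha_0=-b_t\cdot y_{t+1}=o(1)$, which does not depend on $t$. We index $n$ of the clients by $s\in\mathbb{Z}/n\mathbb{Z}$ and give them the gradients
\[
\nabla f_s(w)=A_s(w-x_s)+a_s,\qquad A_s=I+eb_s^\tr+b_se^\tr+\alpha_0ee^\tr.
\]
The other $K-n$ clients have the gradient $w-m$, where
\[
m=\frac{x_T-\nu(1-h)Ee-\sigma(e+y_T)}{1-\nu},\qquad\sigma=(1-\varepsilon)E.
\]
All losses are normalized to vanish at the origin. By \eqref{eq:ip}, $\frac1n\sum_s\nabla f_s(x_T)=x_T-(1-h)Ee$. The choice of $m$ therefore gives
\begin{equation}
\nabla f(x_T)=\sigma(e+y_T).
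\label{eq:final}
\end{equation}

Every Hessian is within $\varepsilon+o(1)$ of $I$, and $\|\nabla f_k(0)\|\le1+o(1)$. Also $\nabla^2f=I+o(1)$ and $\nabla f(0)=o(1)$. Hence the ball of radius $2$ about the origin is invariant, and the first claim of the theorem holds. On this ball,
\begin{equation}
\delta=\varepsilon+o(1),\qquad1-o(1)\le\zeta\le1+2\varepsilon+o(1).
\label{eq:dz}
\end{equation}

\emph{Step 3: the local minimum.} Start from $w_0=x_0$, and let $\Theta$ give weight one to client $t\bmod n$ in round $t$. Then $w_t=x_t$ for all $t$. By \eqref{eq:ip} and the choice of $\alpha_0$,
\[
(I-hA_t)(e+y_{t+1})=(1-h)(e+y_t).
\]
Together with \eqref{eq:final}, this shows that $\lambda_t=\sigma(1-h)^{T-t}(e+y_t)$. Up to a positive factor independent of $k$, the score $g_{t,k}$ is therefore
\[
\psi_{t,k}=(e+y_{t+1})\cdot\nabla f_k(x_t).
\]
For a client $s=t+j$ with $|j|\le n/2$, \eqref{eq:ip} gives
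\[
\psi_{t,s}=y_{t+1}\cdot(x_t-x_s)+(1-h)E\,(r(j)-1)+E\,r(j).
\]
This equals $E$ for $j=0$. The vector $x_t-x_s$ is a sum of $|j|$ terms $\pm ha_i$, so the first term is at most $hE|j|$. For $j\ne0$, \eqref{eq:r} then implies
\[
\psi_{t,s}\le E\big(1+h|j|-(2-h)(1-r(j))\big)<E.
\]
For each of the other $K-n$ clients, $\psi_{t,k}=(e+y_{t+1})\cdot(x_t-m)=\sigma+o(E)<E$.

The selected client thus has the strictly largest score in every round. Hence $J$ has a strictly positive derivative along every edge of $\Delta^T$ leaving the vertex $\Theta$. Since $J$ is a polynomial, $\Theta$ is a strict local minimizer. Finally, \eqref{eq:final} and \eqref{eq:dz} give
\[
\Lambda(\Theta)\ge\sigma\ge\Big(\frac{(1-\varepsilon)(1-2\varepsilon)}{1+2\varepsilon}-o(1)\Big)\frac{\pi\delta\zeta}{\mu L}.
\]
The fraction inside the parentheses is at least $1-5\varepsilon$, which completes the proof. \hfill$\blacksquare$

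\subsection*{D. Proof of Theorem~\ref{th:few}}
Let $Z_t=\max_k\la v_k\ra_t$. Stationarity means that $\theta_t$ is supported on the largest entries of $g_t$. By Lemma~\ref{le:bracket},
\begin{equation}
\theta_{t,k}>0\quad\Longrightarrow\quad\la v_k\ra_t\ge Z_t-Ch\rho_t.
\label{eq:br}
\end{equation}
Put $b=\lfloor h^{-1/(K+1)}\rfloor$. We prove the following by induction on $r=1,\ldots,K$. If at most $r$ clients receive positive weight in a block $[t_0,t_1)$ of $b^r$ rounds, then
\begin{equation}
Z_{t_1}-Z_{t_0}\le\frac{C_2r}{b}\,h\sum_{t_0\le t<t_1}\rho_t.
\label{eq:block}
\end{equation}
Since $b^rh\le1$, all $\rho_t$ in the block are comparable to $\rho=\rho_{t_0}$. Divide the block into $b$ subblocks of length $m=b^{r-1}$. Let $t'$ be the end of the last subblock that uses $r$ clients, and let $t'=t_0$ if there is none. For $r=1$, we have $t'=t_1$.

Suppose that $t'>t_0$. Every client used in the block is used in the $m$ rounds before $t'$. By \eqref{eq:br} and \eqref{eq:slow}, each such client satisfies $\la v_k\ra_{t'}\ge Z_{t'}-Cmh\rho$. Let $X$ be the average of the fields $V_t$ over $t_0\le t<t'$. Then \eqref{eq:bracket} and \eqref{eq:slow} give
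\[
Z_{t'}-Z_{t_0}\le\la X\ra_{t'}-\la X\ra_{t_0}+Cmh\rho\le h\sum_{t_0\le t<t'}\la[V_t,X]\ra_{t_0}+C(b^{2r}h^2+mh)\rho.
\]
The sum vanishes because $[X,X]=0$. Moreover, $b^{2r}h^2\le mh$ because $b^{r+1}h\le1$. Thus $Z_{t'}-Z_{t_0}\le C_2b^{-1}h\sum_{t_0\le t<t_1}\rho_t$ for a constant $C_2$ independent of $r$. Every subblock after $t'$ uses at most $r-1$ clients, so the induction hypothesis proves \eqref{eq:block}.

Apply \eqref{eq:block} with $r=K$ to consecutive blocks ending at $T$. An initial segment of $t<b^K\le1/h$ rounds remains, and $Z_t\le Cq^T$ at its end. Hence $Z_T\le C(K/b+q^T)$. The theorem follows from $1/b\le2h^{1/(K+1)}$ and from $\Lambda^2\le Z_T+Ch$, which is a consequence of \eqref{eq:end}. \hfill$\blacksquare$

\subsection*{E. Proof of Theorem~\ref{th:entropy}}
For a difference $\Xi$ of two weight sequences, write $\|\Xi\|_*^2=\sum_t\|\Xi_t\|_1^2$. Let $Q=\|\Theta^{[1]}-\Theta\|_*^2$.

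\begin{lemma}\label{le:one}
For every $\Theta\in\Delta^T$, we have $S_1\ge\frac12\Lambda^2-C_0(h+hQ+q^{2T})$.
\end{lemma}
\begin{IEEEproof}
Put $\chi_t=\theta_{t+1}-\theta_t$. The Cauchy--Schwarz inequality gives $h\sum_t\rho_t\|\chi_t\|_1\le\sqrt{hQ/\mu}$. Hence, by \eqref{eq:g},
\[
S_1=\sum_{t<T}\la V_{t+1}-V_t\ra_t-h\sum_{t<T}\chi_t^\tr N_t\theta_t+\mathcal{O}\big(\Lambda\sqrt{hQ}+h\big).
\]
We have $[V_t,V_{t+1}]=[V_t,V_{t+1}-V_t]=\mathcal{O}(\|\chi_t\|_1)$. Therefore \eqref{eq:bracket} and Lemma~\ref{le:value} give
\[
\la V_{t+1}\ra_t=\la V_{t+1}\ra_{t+1}+\mathcal{O}\big(h\rho_t\Lambda\|\chi_t\|_1+h^2\rho_t\big).
\]
Up to $\mathcal{O}(\Lambda\sqrt{hQ}+h)$, the first sum thus telescopes to $\la\bar v\ra_T-\la V_0\ra_0=\Lambda^2+\mathcal{O}(h+q^T\Lambda)$.

For the second sum, the symmetry of $N_t$ gives
\[
2\chi_t^\tr N_t\theta_t=\theta_{t+1}^\tr N_t\theta_{t+1}-\theta_t^\tr N_t\theta_t-\chi_t^\tr N_t\chi_t.
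\]
Summation by parts and the bounds on $N_t$ show that $\sum_t\chi_t^\tr N_t\theta_t=\mathcal{O}(1+Q)$. Altogether,
\[
S_1\ge\Lambda^2-C\Lambda\big(\sqrt{hQ}+q^T\big)-C(h+hQ),
\]
and Young's inequality completes the proof.
\end{IEEEproof}

By Pinsker's inequality, $R$ is $1$-strongly convex with respect to $\|\cdot\|_*$. The midpoint $\Theta'=(\Theta+\Theta^{[1]})/2$ therefore satisfies
\[
R(\Theta')\le\frac{R(\Theta)+R(\Theta^{[1]})}2-\frac Q8\le R(\Theta)+\frac{\log K}2-\frac Q8.
\]
The second inequality holds because the shift only replaces the term for $\theta_0$ in $R$ by the term for $p$. Using $\Theta'$ in \eqref{eq:gap} and applying Lemma~\ref{le:one}, we obtain
\[
G_\gamma(\Theta)\ge\frac h4\Lambda^2-\frac{C_0h}2(h+q^{2T})-\frac\gamma2\log K+\Big(\frac\gamma8-\frac{C_0h^2}2\Big)Q.
\]
With $c_1=4C_0$, the last term is nonnegative. This proves \eqref{eq:entropy}. \hfill$\blacksquare$

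\subsection*{F. Proof of Theorem~\ref{th:train}}
We first show that, for all $\Theta,\Theta'\in\Delta^T$,
\begin{equation}
J_\gamma(\Theta')\le J_\gamma(\Theta)-\Gamma_\gamma(\Theta')+C_1h\|\Theta'-\Theta\|_*^2.
\label{eq:smooth}
\end{equation}
Let $\Psi_t'$ and $w_t'$ be the maps and iterates for $\Theta'$, driven by the same $\xi_t$. Put $d_t=\|\theta_t'-\theta_t\|_1$. Contraction gives $\E\|w_t'-w_t\|\le Bh\sum_{s<t}q^{t-1-s}d_s$. Telescoping, as in the performance difference lemma \cite{Kakade}, gives
\[
J(\Theta')-J(\Theta)=\sum_{t<T}\E\big[U_{t+1}(\Psi_t'(w_t'))-U_{t+1}(\Psi_t(w_t'))\big].
\]
Expand the $t$th term to first order in $\Psi_t'(w_t')-\Psi_t(w_t')$, and then replace $w_t'$ by $w_t$. By Lemma~\ref{le:value} and \eqref{eq:adj}, the term equals
\[
-hg_t^\tr(\theta_t'-\theta_t)+\mathcal{O}\big(h^2d_t^2+hd_t\,\E\|w_t'-w_t\|\big).
\]
The remainders sum to at most $Ch^2\sum_{s\le t}q^{t-s}d_sd_t\le C_1h\sum_td_t^2$. This proves \eqref{eq:smooth}.

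Take $c_2=\min\{1/2,c_1/(4C_1)\}$, and consider one iteration $\Theta^+=(1-\alpha)\Theta+\alpha\tilde\Theta$. The function $\Gamma_\gamma$ is $\gamma$-strongly concave and vanishes at $\Theta$, so
\[
\Gamma_\gamma(\Theta^+)\ge\alpha\Gamma_\gamma(\tilde\Theta)+\frac{\gamma\alpha}4\|\tilde\Theta-\Theta\|_*^2.
\]
Since $C_1h\alpha\le\gamma/4$, inequality \eqref{eq:smooth} yields
\begin{equation}
J_\gamma(\Theta^+)\le J_\gamma(\Theta)-\alpha\Gamma_\gamma(\tilde\Theta).
\label{eq:descent}
\end{equation}

The point $\tilde\Theta$ maximizes the function obtained from $\Gamma_\gamma$ by replacing $g$ with $\bar g$. Let $\Theta^*$ maximize $\Gamma_\gamma$ itself, and put $e_t=\|\tilde\theta_t-\theta_t^*\|_1$. Strong concavity gives
\[
\Gamma_\gamma(\tilde\Theta)\ge G_\gamma(\Theta)+\sum_t\Big(\frac\gamma2e_t^2-h\|\bar g_t-g_t\|_\infty e_t\Big)\ge G_\gamma(\Theta)-\frac{h^2}{2\gamma}\sum_t\|\bar g_t-g_t\|_\infty^2.
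\]
The scores \eqref{eq:score} are bounded by $B^2$. Conditionally on $\Theta$, Hoeffding's inequality and a union bound give $\E\|\bar g_t-g_t\|_\infty^2\le C(\log K)/n\le Ch^3\log K$. For deterministic updates, this error is zero with $n=1$.

Let $F=(h+h^2T)\log K+e^{-2\mu hT}$. The Polyak--\L{}ojasiewicz inequality gives $\Lambda^2\ge2\mu(J_\gamma(\Theta)-f^*-\gamma T\log K)$. Combining it with \eqref{eq:entropy} and the preceding estimates, we obtain
\[
\E[\Gamma_\gamma(\tilde\Theta)\mid\Theta]\ge\frac{\mu h}2\big(J_\gamma(\Theta)-f^*\big)-ChF.
\]
By \eqref{eq:descent},
\[
\E[J_\gamma(\Theta^+)-f^*\mid\Theta]\le\Big(1-\frac{\alpha\mu h}2\Big)\big(J_\gamma(\Theta)-f^*\big)+C\alpha hF.
\]
Initially, $J_\gamma-f^*\le2B+CF$. Iterating $M$ times and using $J\le J_\gamma$ proves the stated bound. For $h=\log T/(\mu T)$ and $M=T^2$, we have $F=\mathcal{O}(\log K\log^2T/T)$ and $e^{-ch^2M}=\mathcal{O}(1/T)$. \hfill$\blacksquare$

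\end{document}
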